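# Ordinal Truthful-in-Expectation Allocation of Many I.I.D. Items Has Optimal Welfare Loss $n^{-2/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much welfare a truthful mechanism without money must lose when $n$ additive agents have i.i.d. values for many items. Halpern, Psomas, and Zhang (2026) answered this for deterministic mechanisms with two agents. For $n$ agents they obtained a $0.745$ approximation, and they left impossibility results open.

We determine the loss, up to logarithmic factors, for truthful-in-expectation mechanisms that are *ordinal*, meaning that they use only the agents' rankings. For every $n$ there is a distribution on which each such mechanism loses an $\Omega(n^{-2/3})$ fraction of the optimal welfare, even if it knows the distribution and may discard items. Conversely, for all large $n$, one randomized ordinal mechanism loses $O(n^{-2/3}\log^6 n)$ on every bounded continuous distribution as the number of items grows. It allocates all items and is envy-free with high probability.

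We also give two lower bounds for mechanisms that use cardinal reports. On uniform values, every truthful-in-expectation mechanism loses $\Omega(4^{-n}/n)$, however many items there are. On a suitable distribution, every deterministic, truthful, non-bossy mechanism loses a constant fraction independent of $n$.

## 1 Introduction

Suppose that many indivisible items are to be divided, without payments, among agents whose values are independent draws from one distribution. Giving each item to the agent who values it most maximizes welfare, and the result is envy-free with high probability [Dickerson et al. 2014]. This rule rewards exaggeration. How much of its welfare can a truthful mechanism keep?

Halpern, Psomas, and Zhang [2026] showed that Bayesian incentive compatibility (BIC) costs almost nothing: giving each item to the agent who *ranks* it highest is BIC and asymptotically optimal. For deterministic dominant-strategy incentive compatible (DSIC) mechanisms, they proved that the best ratio for two agents is $(2+\sqrt2)/4$. For $n$ agents, they used prophet inequalities to obtain a ratio of about $0.745$, and a ratio of $1/2$ together with envy-freeness.

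Their two-agent impossibility rests on a characterization of truthful mechanisms that has no known analogue for three agents. They leave open whether high-welfare DSIC mechanisms can be ruled out for $n>2$. Their results do not exclude a DSIC mechanism for three agents whose ratio tends to one.

The picking and ranking mechanisms in their paper all use rankings alone. This suggests a sharper question: how close can an ordinal mechanism come to the guarantee of the ranking rule when truth-telling must be a dominant strategy?

### 1.1 Our Contribution

We allow randomized mechanisms that are truthful in expectation (TIE), a class that contains all deterministic DSIC mechanisms. The *loss* of a mechanism is one minus its welfare ratio. Our lower bounds hold for every number of items, and for mechanisms that know the distribution and may discard items.

Our main result is that the optimal loss of ordinal TIE mechanisms, with many items and in the worst case over distributions, is $n^{-2/3}$ up to logarithmic factors. We first construct a distribution that forces loss $\Omega(n^{-2/3})$ (Theorem 1). For all large $n$, we then give a randomized ordinal mechanism with loss $O(n^{-2/3}\log^6 n)$ as the number of items grows (Theorem 2). It does not depend on the distribution, allocates every item, and is envy-free with high probability.

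Both proofs start from the same observation. The options offered to an agent depend only on the other agents' reports, so they cannot depend on whether *her own* values are correlated with someone else's. A mechanism designed for independent values must therefore stay feasible on correlated profiles that look independent once either of two agents is removed. This takes the place of a characterization in the lower bound, and it is the main difficulty in the construction.

We then turn to cardinal reports. For every $n\ge2$, every TIE mechanism has loss at least $4^{-n}/(225n)$ on uniform values (Theorem 3). Thus dominant strategies are strictly more costly than Bayesian incentives for every fixed number of agents. Finally, on the distribution of Theorem 1, deterministic non-bossy DSIC mechanisms have loss bounded below by an absolute constant (Theorem 4). This class contains the picking mechanisms of Halpern et al.

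### 1.2 Related Work

**Incentives in Fair Division.** Amanatidis et al. [2017] characterize deterministic truthful mechanisms that divide all items between two agents. Babaioff and Manaker Morag [2025] treat any number of agents under non-bossiness and neutrality. Theorem 4 does not assume neutrality. Its proof examines one item at a time, and is close in spirit to the analysis of non-bossy auctions by Paes Leme et al. [2023].

Ordinal TIE is the stochastic-dominance strategyproofness of the random assignment literature [Bogomolnaia and Moulin 2001]. Babaioff et al. [2026] use it to approximate the maximin share. Ma et al. [2026] and Babaioff and Frosh [2026] give, respectively, guarantees and impossibilities for cardinal TIE mechanisms. These three papers concern ex-post share guarantees.

**Asymptotic Fair Division.** Garg et al. [2025] give a TIE mechanism that is envy-free with high probability, even for correlated agents. Jackson and Sonnenschein [2007] show that linking many independent decisions makes Bayesian incentive constraints negligible. Theorem 3 shows that, in our setting, their conclusion fails for dominant strategies. Hashimoto [2018] obtains ex-post incentive compatibility and approximate efficiency in large markets, using budgets.

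**Tools.** The link between greedy choice and submodularity is due to Edmonds [1970], and our lower bound uses the multilinear extension [Calinescu et al. 2011]. Our mechanism approximates a power-weighted lottery of the kind used in contests [Tullock 1980]. It gives leftovers to an agent whose report is ignored, as in Green and Laffont [1979]. The alternating perturbation in Theorem 3 resembles classical arguments against budget balance [Walker 1980].

## 2 Model

We follow Halpern et al. [2026], adding randomization and optional disposal. There are $n\ge2$ additive agents and $m$ items. The values $v_{ij}$ are i.i.d. from a *valid* distribution $\mathcal D$, meaning one that is nonnegative, bounded, and has a continuous CDF $F$. We call $q_{ij}=1-F(v_{ij})$ the *depth* of item $j$ for agent $i$. Depths are uniform on $[0,1]$, and smaller is better. We write $v_{ij}=V(q_{ij})$ with $V$ non-increasing.

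A mechanism maps bids $b$ to probabilities $x_{ij}(b)\ge0$ with $\sum_i x_{ij}\le1$. It is *complete* if equality always holds. It is *TIE* if, for all $i$, $v_i$, $b_i$, and $b_{-i}$,
$$v_i\cdot x_i(v_i,b_{-i})\ge v_i\cdot x_i(b_i,b_{-i}).$$
It is *ordinal* if it depends only on the rankings induced by the bids, with ties broken by item index. A deterministic mechanism is *non-bossy* if any change of bid that leaves the bidder's bundle unchanged also leaves the whole allocation unchanged.

The *shortfall* of a mechanism is
$$\Lambda=\frac1m\sum_j \mathbb E\Big[\max_i v_{ij}-\sum_i x_{ij}v_{ij}\Big],$$
and its *loss* is $\Lambda/\mathbb E[\max_i v_{i1}]$. If agent $i$ values item $j$ at least $g$ more than everyone else, the expression in brackets is at least $(1-x_{ij})g$. If someone values it at least $g$ more than $i$ does, the expression is at least $x_{ij}g$.

An allocation is *envy-free* if no agent prefers another's bundle. From here on, $o(1)$ and "with high probability" refer to $m\to\infty$ with $n$ and $\mathcal D$ fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

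## 3 Ordinal Mechanisms

### 3.1 A Lower Bound

**Theorem 1.** *There is a constant $c_0>0$ with the following property. For every $n\ge2$ there is a valid distribution on which, for every $m$, every ordinal TIE mechanism has loss at least $c_0n^{-2/3}$.*

We use one structural fact, a form of the standard correspondence between greedy choice and polymatroids.

**Lemma 1.** *Fix an ordinal TIE mechanism, an agent $i$, and the other agents' rankings. There is a monotone submodular function $f$ such that $x_{ij}=f(S\cup\{j\})-f(S)$ whenever $S$ is the set of items that $i$ ranks above $j$.*

*Proof.* Let $f(S)$ be the largest value of $x_i(S)=\sum_{j\in S}x_{ij}$ over all rankings of $i$. Any ranking with $S$ on top is the truthful ranking for valuations arbitrarily close to the indicator of $S$, so it attains this maximum. This gives the formula and monotonicity. Under a ranking that begins with $S,j,j'$,
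$$f(S\cup\{j'\})\ge x_i(S)+x_{ij'}=f(S)+f(S\cup\{j,j'\})-f(S\cup\{j\}),$$
which is submodularity. ∎

Here is the idea of the proof of Theorem 1. Suppose that two agents share a $\gamma$ fraction of their favorite items. Each is then denied some favorites, so she reaches the later items in her ranking with more of her entitlement unused. Both behave as though they ranked those items slightly higher, and their claims collide.

The mechanism can prevent this in two ways. It can fail to respond to relative rank differences of order $\gamma$, which costs about $\gamma^2$. Or it can routinely give agents a share of one another's favorites, which costs about $1/(\gamma n)$. The two costs are equal at $\gamma=n^{-1/3}$.

*Proof of Theorem 1.* Theorem 3, whose proof is independent of this one, covers $n<125$. So assume $n\ge125$. Set $a=1/(12n)$ and define $\mathcal D$ by
$$V(q)=\max\{6-q/a,\,0\}+1-q. \tag{1}$$
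This distribution is valid, with values in $[0,7]$. It suffices to show that $\Lambda=\Omega(n^{-2/3})$. Averaging over relabelings, we may assume that the mechanism is symmetric in agents and in items.

**Average Marginals.** Let $f$ be the function of Lemma 1 for agent 1. Write $z=(b,c)$ for the other agents' depths on an item, where $b$ belongs to agent 2 and the vector $c$ to agents $3,\dots,n$.

Draw these vectors $z_1,\dots,z_m$ independently and uniformly. They determine $f$. Given $y:[0,1]^{n-1}\to[0,1]$, let $X_y$ contain each item $j$ independently with probability $y(z_j)$. Define
$$\Phi(y)=\tfrac1m\,\mathbb E f(X_y),\qquad M(z,y)=\mathbb E\big[f(X_y\cup\{1\})-f(X_y\setminus\{1\})\,\big|\,z_1=z\big].$$
Here conditioning means substituting $z$ for $z_1$. By submodularity, $M$ is non-increasing in $y$. For a constant $s$, Lemma 1 shows that $M(z,s)$ is agent 1's expected share, under i.i.d. values, of an item with depths $(s,z)$.

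For $y\le y'$ we have
$$\int (y'-y)\,M(z,y')\,dz\;\le\;\Phi(y')-\Phi(y)\;\le\;\int (y'-y)\,M(z,y)\,dz. \tag{2}$$
To see this, couple $X_y\subseteq X_{y'}$ item by item and add the missing items one at a time. The marginal of an added item $j$ lies between its marginals to $X_{y'}\setminus\{j\}$ and to $X_y\setminus\{j\}$. Neither of these depends on the coin for $j$, so taking expectations gives (2).

**A Correlated Profile.** Let $r=\lceil4n^{1/3}\rceil$, $\gamma=4/r$, and $\delta=a/r=\gamma a/4$. Since $n\ge125$, we have $r\le n/5$, that is, $60a^2\le\delta$.

Generate an item as follows. Draw $c$ uniformly. If $\min c\le a$, draw $q_1,q_2$ independently and uniformly. Otherwise:

- With probability $\gamma a$, draw both uniformly from $[0,a]$.
- For each of the two agents, with probability $(6-\gamma)a$, draw her depth from $[0,6a]$ with density proportional to $1-\gamma\mathbf 1_{[0,a]}$, and draw the other's uniformly from $(6a,1]$.
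- With the remaining probability, draw both uniformly from $(6a,1]$.

This distribution is symmetric in agents 1 and 2, and both $(q_1,c)$ and $(q_2,c)$ are exactly uniform. For $t\in[4a,5a]$, the function $y_t(z)=\Pr[q_1<t\mid z]$ equals $t$ if $\min c\le a$. Otherwise,
$$y_t(b,c)=\begin{cases}\gamma & b\le a,\\ 0& a<b\le6a,\\ (t-\gamma a)/(1-6a)& b>6a.\end{cases}$$

Generate items $2,\dots,m$ independently in this way, and give item 1 the depths $(t,t,c)$. Agents 1 and 2 each receive expected share $M((t,c),y_t)$ of item 1. Feasibility therefore gives
$$M((t,c),y_t)\le 1/2. \tag{3}$$

**Comparison with Independent Values.** For $p=0,\dots,r-1$, set $t_p=4a+p\delta$ and $s_p=t_p-2\delta$, and let
$$W_p=\{(b,c): t_p\le b<t_p+\delta,\ \min c>6a\}.$$
These sets have total measure $a(1-6a)^{n-2}\ge a/2$. Also, $s_p-3a\in[a/2,2a]$.

Let $Y_p$ equal $3a$ on $\bigcup_{p'\ge p}W_{p'}$ and $s_p$ elsewhere. Let $Y_p^+$ be obtained by raising $Y_p$ to $s_p$ on $W_p$. Then $3a\le Y_p\le Y_p^+\le s_p$ and $Y_p^+\le Y_{p+1}$.

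Define $\zeta(b,c)$ to be $2\gamma a$ if $\min c\le a$, to be $\gamma$ if $b\le a<\min c$, and to be $0$ otherwise. Write $y\oplus\zeta=y+(1-y)\zeta$. We claim that $y_t\le Y_p\oplus\zeta$ for $t\in[t_p,t_p+\delta)$. There are three cases.

- If $\min c\le a$, then $y_t=t\le s_p+3\delta$, while $Y_p\oplus\zeta\ge s_p+\gamma a=s_p+4\delta$.
- If $\min c>a$ and $b\le6a$, then $y_t=\zeta$.
- If $\min c>a$ and $b>6a$, then $y_t\le t-4\delta+60a^2\le s_p$.

Combining the claim with (3) gives
$$M(z,Y_p\oplus\zeta)\le1/2\qquad\text{for all }z\in W_p. \tag{4}$$

**Telescoping.** Let $B(y)=\Phi(y\oplus\zeta)-\Phi(y)$. This is $1/m$ times the expected marginal value of an independent copy of $X_\zeta$ added to $X_y$. Hence $B$ is nonnegative and non-increasing.

Apply the left inequality of (2) to $Y_p\le Y_p^+$, and the right one to $Y_p\oplus\zeta\le Y_p^+\oplus\zeta$. Since $\zeta=0$ on $W_p$, (4) gives
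$$B(Y_p)-B(Y_p^+)\ge(s_p-3a)\int_{W_p}\Big(M(z,s_p)-\frac12\Big)dz. \tag{5}$$
Because $Y_p^+\le Y_{p+1}$, the left sides sum to at most $B(3a)$. By (2), this is at most $\int\zeta\,M(z,3a)\,dz$. Define
$$E_1=\sum_p\int_{W_p}\big(1-M(z,s_p)\big)dz,\qquad E_2=\int_{\min z\le a}M(z,3a)\,dz.$$
Symmetry among agents $2,\dots,n$ gives
$$\int\zeta\,M(z,3a)\,dz\le\frac{\gamma E_2}{n-1}+2\gamma aE_2\le26\gamma aE_2.$$
The right sides of (5) sum to at least $a^2/8-2aE_1$. Therefore
$$a/8\le2E_1+26\gamma E_2. \tag{6}$$

**Bounding the Shortfall.** We now return to i.i.d. values. Suppose that an agent has depth in $[2a,3a]$ while another has depth at most $a$. Any share given to the first agent loses at least $1$ per unit. Summing over agents and using the monotonicity of $M$ gives $\Lambda\ge naE_2=E_2/12$.

Next, suppose that agent 1 has depth in $[s_p,s_p+\delta]$ and $z\in W_p$. She has the highest value by a margin of at least $\delta/a$, and her expected share is at most $M(z,s_p)$. These events are disjoint across $p$ and across the $n(n-1)$ choices of the best and second-best agent. Hence
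$$\Lambda\ge n(n-1)\,\frac{\delta^2}{a}\,E_1\ge\frac{\gamma^2E_1}{4608\,a}.$$
Substituting both bounds into (6) gives
$$\frac18\le\Big(\frac{9216}{\gamma^2}+\frac{312\gamma}{a}\Big)\Lambda=O(n^{2/3})\,\Lambda.\qquad∎$$

### 3.2 A Matching Bound

The exponent $2/3$ is best possible, and it can be attained together with envy-freeness.

**Theorem 2.** *For all sufficiently large $n$, there is a complete, randomized, ordinal TIE mechanism that does not depend on the distribution and has the following guarantee. For every valid distribution, it is envy-free with high probability and has loss $O(n^{-2/3}\log^6n)+o(1)$.*

We aim to divide each item in proportion to $q_{ij}^{-N}$, where $N\approx n^{1/3}$. Each agent is offered *pieces* of items, and takes them greedily in the order of her ranking. The pieces are sorted into *pools*. Pool capacities are chosen so that, under independent values, each pool fills at a prescribed depth. This implements the target shares.

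If two agents are correlated, their pools may fill late. To handle this, we split pools into *bins* and also offer tiny *probe* pieces. When agent $i$'s pools are late because she shares favorites with agent $k$, her probes fill some of the bins she needs in order to compete with $k$. The later the pools are, the more of these bins close.

**Parameters.** The notation here is independent of Section 3.1, and all estimates assume that $n$ is large. Set
$$N=\lceil n^{1/3}\rceil,\qquad a_t=n^{-2}e^{t/N^2},\qquad w_t=e^{-t/N}=(a_0/a_t)^N.$$
Let $L$ be the least integer with $a_L\ge2\ln n/n$, and let $Z_r=L+rN^2$ for $r=1,2,3$. Further, set
$$\tau=\frac1n,\quad \alpha=2a_{Z_2},\quad K=\lceil6na_{Z_3}\rceil,\quad R=\lceil\log_2N\rceil+1,\quad \eta=300\alpha N,\quad \varepsilon=(K+2)^2R\eta.$$
Thus $K$ and $R$ are $\Theta(\log n)$, and $\varepsilon=\Theta(n^{-2/3}\log^4n)$. Let $\theta_d=2^{-d}$ for $1\le d<R$, and let $\theta_R=2^{-(R-1)}$. These numbers sum to one.

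**Levels and Classes.** The item in position $h$ of an agent's ranking has *level* $t$ for her if $t$ is the least element of $\{0,\dots,Z_3\}$ with $h\le a_tm$. If there is no such $t$, the level is $\infty$. Let $P$ be the reference distribution under which levels are independent and each is at most $t$ with probability $a_t$.

Fix an agent $i$. The *class* $z$ of an item records the level of each agent $k\ne i$, up to a cutoff. The cutoff is $Z_2$ if $k<i$ and $Z_1$ if $k>i$. A level beyond the cutoff is recorded as $*$. We say that $z$ *shows* $k$ if $z_k\ne*$, and we write $z^{-k}$ for $z$ with entry $k$ replaced by $*$.

An agent at level $t$ has *weight* $w_{\min(t,L)}$, so the class determines the other agents' weights. Let $W(z)$ be their sum, and define
$$g(t,z)=\frac{w_t}{w_t+W(z)},\qquad s(\ell,z)=g(\ell,z)-g(\ell+1,z),\qquad \mu_\ell=\mathbb E_{z\sim P}\,s(\ell,z^{-k}).$$
The number $\mu_\ell$ does not depend on $i$ or $k$. The *target share* of an agent at level $T$ is $g(\min(T,L),z)$. This is her weight divided by the total weight, so the target shares of an item sum to one.

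**Definition (Probe mechanism).** Agent $i$ is *active* if each vector of levels of the other agents occurs on a fraction of the items within a factor $1\pm\tau$ of its probability under $P$. Inactive agents receive nothing. Each active agent $i$ is treated as follows.

1. She has a pool for each $\ell\in\{0,\dots,L+N\}$, with capacity $(1-\tau)a_{\ell-1}\mu_\ell m$. Pool $\ell$ contains a bin $(\ell,z,d)$ for each class $z$ and each $d\in\{1,\dots,R\}$, with capacity $2\theta_da_\ell P(z)s(\ell,z)m$.
2. For all $\ell$ and $d$, an item of class $z$ offers a *main piece* of size $\theta_ds(\ell,z)$ to bin $(\ell,z,d)$.
3. An item of class $z$ is a *$k$-probe* if $z$ shows $k$ and at most $K$ agents other than $i,k$ give it a finite level. For each such $k$, all $\ell$ and $d$, and each class $z'$ showing $k$, it offers to bin $(\ell,z',d)$ a *probe piece* of size
$$\eta\,s(\ell,z^{-k})\,\frac{P(z')s(\ell,z')}{\alpha\mu_\ell}.$$
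4. She processes the items in the order of her ranking, and each item's pieces in a fixed order. She takes as much of each piece as its bin and pool allow. Her share of an item is the amount she takes from it, divided by $1+\varepsilon$.

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *On every profile of rankings, the shares of each item sum to at most one.*

**Lemma 3.** *There are functions $\xi_i:[0,1]^n\to[0,1]$ with the following properties. Under i.i.d. values, for any fixed item $j$, with high probability every agent $i$ receives at least $\xi_i(q_{1j},\dots,q_{nj})$ of $j$. Moreover, for uniform $q\in[0,1]^n$ and every $u\in[0,1]$,*
$$\mathbb E\sum_i\xi_i(q)\mathbf 1[q_i\le u]\ge\big(1-O(n^{-2/3}\log^6n)\big)\Pr[\min_iq_i\le u].$$

*Proof of Theorem 2.*

**Truthfulness.** An agent's activity, pieces, and capacities depend only on the others' rankings. After she processes a set $S$, in any order, each pool holds
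$$\min\Big\{\text{pool capacity},\ \sum_{\text{bins}}\min\{\text{bin capacity},\ \text{volume offered to the bin by }S\}\Big\}.$$
No ranking lets her put more of $S$ into that pool. So the true ranking maximizes her total share of every prefix of the true ranking. Her valuation is a nonnegative combination of the indicators of these prefixes. Hence the Probe mechanism is TIE, and by Lemma 2 it is feasible.

**Welfare.** We have $V(q)=\int_0^\infty\mathbf 1[V(q)>v]\,dv$, and each set $\{q:V(q)>v\}$ is an initial interval. Integrating Lemma 3 gives loss $O(n^{-2/3}\log^6n)+o(1)$.

To make the mechanism complete, run it on $n-1$ agents and give everything left over to the last agent, ignoring her report. This preserves truthfulness. It adds at most $1/n$ to the loss, since the expected maximum of $n-1$ draws is at least $1-1/n$ times that of $n$ draws.

**Incorporating Fairness.** Split the items into $\lfloor\sqrt m\rfloor$ fixed blocks of nearly equal size. Independently on each block, relabel the agents uniformly at random, run the complete mechanism, and sample each item's owner from its shares. All the properties above are preserved.

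Let $G(u)$ be the expected fraction of items whose owner has depth at most $u$. By Lemma 1, an agent's expected share of an item is non-increasing in her depth, so $G$ is concave. We have $G(0)=0$ and $G(1)=1$, and Lemma 3 gives $G(1/n)\ge1/2$ for large $m$. Hence $G(u)-u\ge\min(u,1-u)/4$. The expected welfare per item therefore exceeds the mean $\bar v$ of $\mathcal D$ by at least
$$\kappa=\frac14\int_0^\infty\min\{F(v),1-F(v)\}\,dv>0.$$

By symmetry, each agent's expected value for her own bundle is at least $m(\bar v+\kappa)/n$. By symmetry and completeness, her expected value for any other bundle is at most $m\bar v/n$. The blocks are independent, so the difference between these two values has variance $O(m^{3/2})$, with a constant depending on $\mathcal D$. Chebyshev's inequality and a union bound over pairs finish the proof. ∎

## 4 Cardinal Mechanisms

Lemma 1 fails for mechanisms that use cardinal bids, but correlated profiles still constrain them. We now correlate all $n$ agents in such a way that any $n-1$ of them remain independent. Under a nearly efficient mechanism, every agent could then secure almost the entire resulting increase in optimal welfare. They cannot all do so at once.

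**Theorem 3.** *Let values be uniform on $[0,1]$. For every $n\ge2$ and every $m$, every TIE mechanism has loss at least $4^{-n}/(225n)$.*

*Proof.* Let $\phi=1$ on $[0,\frac12]$ and $\phi=-1$ on $(\frac12,1]$. Put $\Psi(v)=\int_0^v\phi=\min(v,1-v)$, and set
$$\Delta=\int_0^1\Psi^n=\frac{2^{-n}}{n+1},\qquad\epsilon=(n-1)\Delta.$$
Let $\mathbb E_0$ denote expectation under i.i.d. values, averaged over items, and let $\mathrm{OPT}=\mathbb E_0\max_iv_i$.

Now draw each item's values independently with density $1-\epsilon\prod_i\phi(v_i)$. Since $\max_iv_i=\int_0^1(1-\prod_i\mathbf 1[v_i\le t])\,dt$, the expected maximum becomes $\mathrm{OPT}+\epsilon\Delta$.

Write $\kappa_i=\prod_{k\ne i}\phi(v_k)$. Consider the deviation in which agent $i$ bids $b_i=v_i-\epsilon\kappa_i\Psi(v_i)$ on each item. This bid depends on the other agents' values, which is allowed because TIE holds at every profile. It is the conditional CDF of $v_i$ given $v_{-i}$, evaluated at $v_i$. Hence $(b_i,v_{-i})$ is i.i.d. uniform.

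Since $\Psi$ is 1-Lipschitz and $|v_i-b_i|\le\epsilon/2$, we have $v_i\ge b_i+\epsilon\kappa_i\Psi(b_i)-\epsilon^2/2$. Truthful utility is at least the utility from deviating. Summing over agents gives
$$\mathrm{OPT}+\epsilon\Delta\ \ge\ \mathrm{OPT}-\Lambda+\epsilon\sum_i\mathbb E_0[\kappa_i\Psi(v_i)x_i]-\epsilon^2/2. \tag{7}$$

For the efficient allocation, each term of the sum equals $\int_0^1\Psi\cdot\Psi^{n-1}=\Delta$. Let $x_*$ be the share of the highest-value agent. Since $|\kappa_i\Psi|\le\frac12$, the sum in (7) is at least $n\Delta-\mathbb E_0[1-x_*]$.

The gap between the two highest values is at most $t$ with probability at most $nt$. So $\mathbb E_0[1-x_*]\le nt+\Lambda/t$ for all $t>0$, and hence $\mathbb E_0[1-x_*]\le2\sqrt{n\Lambda}$. Now (7) gives
$$\Lambda+2\epsilon\sqrt{n\Lambda}\ge\epsilon^2/2.$$
This forces $\Lambda\ge\epsilon^2/(25n)\ge4^{-n}/(225n)$. Finally, $\mathrm{OPT}\le1$. ∎

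For deterministic mechanisms, non-bossiness forces a loss that does not vanish with $n$.

**Theorem 4.** *For every $n\ge2$ and every $m$, every deterministic non-bossy DSIC mechanism has loss at least $10^{-5}$ on the distribution (1).*

*Proof.* Almost surely, none of the valuations below assigns equal values to two distinct bundles. Suppose that an agent raises her value for an item she holds, or lowers her value for an item she does not hold. Her two incentive constraints imply that her bundle is unchanged. By non-bossiness, so is the allocation.

Fix an item $j$ and agents $i,k$. Fix the values of all other items, and fix depths above $6a$ on $j$ for all other agents. For $h=0,\dots,4$, draw $d_h$ uniformly from $[ha,(h+\frac12)a]$. Consider four choices of $(q_{ij},q_{kj})$:
$$(d_4,d_3),\quad(d_2,d_3),\quad(d_2,d_1),\quad(d_0,d_1).$$
The highest-value agents are $k,i,k,i$, each by a margin of at least $1/2$.

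Suppose that the mechanism gives $j$ to this agent in all four cases. The first and third profiles yield the same allocation $A$, because both can be moved to $(d_4,d_1)$ as above. Likewise, the second and fourth yield the same allocation $A'$, by moving to $(d_0,d_3)$.

Now take agent $i$ with depth $d_2$. In the second profile she receives $A'_i$ and could obtain $A_i$. In the third she receives $A_i$ and could obtain $A_i'$. So she is indifferent between two distinct bundles, an event of probability zero. Thus, almost surely, at least one of the four profiles is misallocated.

Each of the four corresponding events has probability $(a/2)^2(1-6a)^{n-2}\ge a^2/8$. They are disjoint from one another and across pairs $\{i,k\}$. Hence $\Lambda\ge\binom n2a^2/16\ge1/9216$. Since values are at most $7$, the loss exceeds $10^{-5}$. ∎

## 5 Discussion

Correlated profiles limit what dominant strategies can achieve even when the true values are independent. For ordinal TIE mechanisms, correlation between two agents determines the optimal exponent. Several questions remain.

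**Deterministic Ordinal Mechanisms.** Theorem 1 applies to them, but Theorem 2 does not, since its probes are fractional. We do not know whether determinism forces a larger loss.

**Cardinal Mechanisms.** Theorem 3 separates dominant-strategy from Bayesian incentives for every $n$. We do not claim that its rate is tight.

**The Number of Items.** Our lower bounds hold for all $m$. The activity test in the Probe mechanism needs $m$ to be at least exponential in $n$, and we have not optimized constants or logarithms. It would be interesting to attain the same rate with polynomially many items.

## References

- G. Amanatidis, G. Birmpas, G. Christodoulou, and E. Markakis. 2017. Truthful allocation mechanisms without payments: Characterization and implications on fairness. *EC*.
- M. Babaioff, U. Feige, and N. Manaker Morag. 2026. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211.
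- M. Babaioff and G. Frosh. 2026. On the limitations of truthful maximin share approximation. arXiv:2611.41740.
- M. Babaioff and N. Manaker Morag. 2025. On truthful mechanisms without Pareto-efficiency: Characterizations and fairness. *EC*.
- A. Bogomolnaia and H. Moulin. 2001. A new solution to the random assignment problem. *Journal of Economic Theory* 100.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40.
- J. Dickerson, J. Goldman, J. Karp, A. Procaccia, and T. Sandholm. 2014. The computational rise and fall of fairness. *AAAI*.
- J. Edmonds. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- J. Garg, V. V. Narayan, and Y. E. Shen. 2025. Designing truthful mechanisms for asymptotic fair division. arXiv:2512.10892.
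- J. Green and J.-J. Laffont. 1979. *Incentives in Public Decision-Making*. North-Holland.
- D. Halpern, A. Psomas, and S. Zhang. 2026. Truthful fair division under stochastic valuations. arXiv:2602.12359.
- T. Hashimoto. 2018. The generalized random priority mechanism with budgets. *Journal of Economic Theory* 177.
- M. O. Jackson and H. F. Sonnenschein. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75.
- M. Ma, B. Tao, and F. Wang. 2026. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670.
- R. Paes Leme, J. Schneider, and H. Zhang. 2023. Nonbossy mechanisms: Mechanism design robust to secondary goals. arXiv preprint.
- G. Tullock. 1980. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*.
- M. Walker. 1980. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica* 48.

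## A Proof of Lemma 2

**Basic Estimates.** Writing $W=W(z)$, we have
$$s(\ell,z)=\frac{(w_\ell-w_{\ell+1})\,W}{(w_\ell+W)(w_{\ell+1}+W)}.$$
The ratio $s(\ell+1,z)/s(\ell,z)$ equals $e^{-1/N}(w_\ell+W)/(w_{\ell+2}+W)$. Hence
$$e^{-1/N}\le s(\ell+1,z)/s(\ell,z)\le e^{1/N}. \tag{8}$$

Let $\omega_k$ be the weight of $k$. Since $W-\omega_k\le W(z^{-k})\le W$, we have
$$s(\ell,z)\le s(\ell,z^{-k})+s(\ell,z)\,\omega_k/W.$$
By symmetry, the last term has mean $\mathbb E_Ps(\ell,z)/(n-1)$. The event that $z$ shows $k$ is independent of $z^{-k}$ and has probability at most $\alpha/2$. Since $1/(n-2)\le\alpha/2$, it follows that
$$\mathbb E_P\,s(\ell,z)\le\frac{n-1}{n-2}\,\mu_\ell,\qquad\sum_{z\text{ shows }k}P(z)s(\ell,z)\le\alpha\mu_\ell. \tag{9}$$

Next, let $U=\max\{w_\ell,(n-1)w_L\}$. Every class has $s(\ell,z)\le(w_\ell-w_{\ell+1})/U$. A class with $U\le W\le2U$ attains at least one eighth of this bound. Such a class $z^{-k}$ arises if one specified agent other than $i,k$ has level $\min(\ell,L)$ and the remaining ones have levels above $L$. That event has probability at least $n^{-3}(1-a_L)^n\ge n^{-6}$. Hence
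$$\max_zs(\ell,z)\le n^7\mu_\ell. \tag{10}$$

Finally, a binomial variable with mean at most $K/6$ exceeds $K$ with probability at most $2^{-K}$, by the Chernoff bound. Thus
$$P(\text{more than }K\text{ agents have finite levels})\le2^{-K}\le n^{-100}. \tag{11}$$

**Late Pools.** Let $i$ and $k$ be distinct active agents, and let $Z_r$ be $i$'s cutoff for $k$. Classes, pools, and unqualified levels refer to $i$. For a class $z$ that does not show $k$, put $P^-(z)=P(z)/(1-a_{Z_r})$. Then $\mu_\ell=\sum_zP^-(z)s(\ell,z)$, where the sum is over these classes.

Fix $t\in\{0,\dots,Z_3\}$. Consider the items of level at most $t$ whose class becomes $z$ when entry $k$ is replaced by $*$. Because $k$ is active, there are at least $(1-\tau)a_tP^-(z)m$ of them. Let $h_t(z)$ be the number of them whose class shows $k$. The rest have class $z$. Because $i$ is active, $h_t(z)\le(1+\tau)a_{Z_r}P^-(z)m$.

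Suppose that pool $\ell$ is not full after all items of level at most $t$ have been processed. Then each of its bins is full or contains everything offered to it. Counting main pieces only, and using $P(z)\ge0.9P^-(z)$, we get
$$\sum_zs(\ell,z)\min\big\{1.8\,a_\ell P^-(z)m,\ (1-\tau)a_tP^-(z)m-h_t(z)\big\}<(1-\tau)a_{\ell-1}\mu_\ell m. \tag{12}$$

For $t=Z_{r+1}$, both entries of the minimum are at least $a_\ell P^-(z)m$, because $a_{Z_{r+1}}=e\,a_{Z_r}$ and $a_{Z_r}\ge a_\ell$. This contradicts (12), so all pools are full by then. We have proved the following.

**Claim 1.** *If $i$ and $k$ are active and $i$'s cutoff for $k$ is $Z_r$, then $i$ takes nothing from items whose level for her exceeds $Z_{r+1}$.*

For $\ell\le t\le\ell+N$, the second entry of the minimum is the smaller one. Then (12) gives
$$\sum_zs(\ell,z)h_t(z)>(1-\tau)(a_t-a_{\ell-1})\mu_\ell m. \tag{13}$$

**Probes Close Bins.** We use (13) to bound what $i$ can take in competition with $k$.

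**Claim 2.** *Let $i$ and $k$ be active, and let item $j$ have, for $i$, level $T$ and a class $z$ that shows $k$. The main pieces that $i$ takes from $j$ total at most her target share. If $T>Z_1$, she takes none.*

*Proof.* Consider the moment just before $j$ is processed. Call pool $\ell$ *open* if it is not full and some bin $(\ell,z,d)$ is not full. She can take main pieces of $j$ only in open pools.

Suppose that a pool $\ell<T$ is open. Put $\Delta=\min(T-\ell,N)$ and $t=\ell+\Delta-1$. All items of level at most $t$ have been processed, so (13) applies. Its right side is at least $(1-\tau)\Delta a_{\ell-1}\mu_\ell m/N^2$.

For any pool $\ell'$, let $H_{\ell'}$ be the sum of $s(\ell',\tilde z^{-k})$ over all $k$-probes of level at most $t$, where $\tilde z$ is the class of the probe. Then $H_\ell$ is the left side of (13), minus the contribution of items that are not $k$-probes. Since $k$ is active, (10) and (11) bound that contribution by $2n^{-93}a_t\mu_\ell m$. Therefore
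$$H_\ell/\mu_\ell\ge\Delta a_\ell m/(2N^2).$$

Take any pool $\ell'$ with $\ell\le\ell'<\ell+N$. By (8), $H_{\ell'}/\mu_{\ell'}\ge e^{-2}H_\ell/\mu_\ell$. So bin $(\ell',z,d)$ has already been offered probe volume at least
$$\frac{\eta H_{\ell'}}{\alpha\mu_{\ell'}}P(z)s(\ell',z)\ge\frac{20\Delta}{N}\,a_\ell P(z)s(\ell',z)m.$$
Its capacity is at most $2.2\,\theta_da_\ell P(z)s(\ell',z)m$. Thus this bin or its pool is full whenever $\theta_d\le8\Delta/N$.

Since pool $\ell$ is open, we must have $8\Delta/N<1/2$. In particular, $\Delta=T-\ell$. If $T>Z_1$, every pool would have $\Delta=N$, so no pool is open. This proves the second assertion.

For the first assertion, we may assume that some pool is open. Let $\ell$ be the lowest one. If $\ell\ge\min(T,L)$, she takes at most $g(\ell,z)\le g(\min(T,L),z)$, as required.

Otherwise, the argument above applies to $\ell$, and all pools $\ell,\dots,\ell+N-1$ exist. We have $\theta_R\le8\Delta/N<1/2$, so the dyadic numbers $\theta_d$ that are at most $8\Delta/N$ sum to at least $8\Delta/N$. By (8), the main pieces she takes total at most
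$$g(T,z)+\sum_{\ell'=\ell}^{T-1}s(\ell',z)-\frac{8\Delta}N\sum_{\ell'=\ell}^{\ell+N-1}s(\ell',z)\le g(T,z)+\Big(e-\frac8e\Big)\Delta\,s(\ell,z)\le g(T,z).$$
This is at most her target share. ∎

**Feasibility.** Fix an item. One agent's main pieces total at most one. Suppose that at least two agents take main pieces. Let $i$ have the smallest index among them, and let $k$ be any other.

1. Agent $i$'s cutoff for $k$ is $Z_1$. By Claim 1, $i$'s level is at most $Z_2$.
2. Hence the item's class for $k$ shows $i$. By Claim 2, $k$ takes at most her target share, and her level is at most $Z_1$.
3. Hence the item's class for $i$ shows $k$. By Claim 2, $i$ also takes at most her target share.

So the main pieces taken by all agents total at most one.

An item is a $k$-probe for at most $K+1$ values of $k$. By (9), each agent is therefore offered probe volume at most $(K+1)R\eta$ from it. If at least two agents are active, Claim 1 shows that everyone who takes a piece has a finite level. If any probe piece is offered, at most $K+2$ agents have finite levels. So in all cases at most $K+2$ agents take probe pieces, and these total at most $\varepsilon$. Dividing by $1+\varepsilon$ proves the lemma. ∎

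## B Proof of Lemma 3

**Typical Profiles.** Associate with a depth $q$ the least level $t\in\{0,\dots,Z_3\}$ such that $q\le a_t$, or $\infty$ if there is none. By the law of large numbers, the following both hold with high probability:

- The ranking-based levels of a fixed item agree with its depth-based levels.
- Every vector of $n$ levels has frequency within a factor $1\pm\tau$ of its probability under $P$.

Assume both. Then all agents are active.

Let $\Gamma=\lceil3\varepsilon N^2\rceil+1=O(\log^4n)$. Consider an item that has, for agent $i$, level $T\le L$ and a class $z$ showing at most $K$ agents. Take a pool $\ell\ge T+\Gamma$. By (9), the items of level at most $T$ offer it total volume at most
$$(1+\tau)\,a_T\mu_\ell m\Big(\frac{n-1}{n-2}+\frac{n\alpha R\eta}{2}\Big)\le(1+2\varepsilon)\,a_T\mu_\ell m.$$
This is below its capacity. The same items offer bin $(\ell,z,d)$ at most
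$$(1+\tau)\,a_TP(z)s(\ell,z)m\,(\theta_d+K\eta/2).$$
This is also below capacity, because $K\eta\le1/(2N)\le\theta_d$. So she takes all the item's main pieces in these pools. They total
$$g(T+\Gamma,z)-g(L+N+1,z)\ge g(T+\Gamma,z)-\frac1{n-1}.$$

Let $y_i=g(T,z)$ be her target share, and let $\rho=e^{-\Gamma/N}$. Then
$$g(T+\Gamma,z)=\frac{\rho y_i}{\rho y_i+1-y_i}\ge y_i-\frac{2\Gamma}Ny_i(1-y_i).$$
Using depth-based levels, we may therefore define
$$\xi_i=\frac1{1+\varepsilon}\max\Big\{0,\ y_i-\frac{2\Gamma}Ny_i(1-y_i)-\frac1{n-1}\Big\}$$
when $T\le L$ and $z$ shows at most $K$ agents, and $\xi_i=0$ otherwise. This proves the first assertion.

**Thresholds.** Put $p(u)=\Pr[\min_iq_i\le u]$. Since $p(a_L/2)\ge1-1/n$, it suffices to treat $u\le a_L/2$. In that range, $nu=O(\log n)$ and $p(u)\ge\min(1,nu)/2$. Hence $nu=O(\log n)\,p(u)$ and $(nu)^2=O(\log^2n)\,p(u)$.

The term $1/(n-1)$ costs $O(\log n/n)\,p(u)$ in total. By (11), so do the classes that show more than $K$ agents, since an agent's class is independent of her own depth. The factor $1/(1+\varepsilon)$ costs at most $\varepsilon\,p(u)$.

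Let $q_*=\min_iq_i\le u$ and $\sigma=3\ln n/N$. Call an agent other than the minimizer *close* if her depth is at most $e^\sigma\max(q_*,a_0)$, and *far* otherwise. This cutoff is at most $a_L$. So each far agent has weight at most $e^{1/N-\sigma N}\le2n^{-3}$ times that of the minimizer, and the far agents' target shares total at most $2/n^2$.

Given $q_*$, a close agent exists with probability $O(n\sigma q_*+na_0)=O(\sigma\log n)$. Also, $\sum_iy_i(1-y_i)$ is at most twice the total target share of the agents other than the minimizer. So the terms $\frac{2\Gamma}Ny_i(1-y_i)$ cost
$$O\Big(\frac\Gamma N\,\sigma\log n\Big)p(u)=O(n^{-2/3}\log^6n)\,p(u).$$

It remains to bound the target shares of agents with depth above $u$. These total at most $2/n^2$ unless one of those agents is close. If $q_*\le a_0$, a close agent exists with conditional probability $O(1/n)$. Otherwise, a close agent with depth above $u$ requires one depth in $(e^{-\sigma}u,u]$ and another in $(u,e^\sigma u]$. That event has probability
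$$O\big((n\sigma u)^2\big)=O(n^{-2/3}\log^4n)\,p(u).$$
Adding these costs proves the lemma. ∎
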